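# A direct proof of the value bound for logistic transition models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Model-based reinforcement learning; Multinomial logistic regression; Reward shaping

## Abstract

An agent that plans with a learned model needs to know how much reward an error in that model can cost. Nguyen, Silander, Li and Leong bounded this cost for transition models given by multinomial logistic regression. Their proof estimates a Kullback–Leibler divergence and then quotes Pinsker's inequality and the simulation lemma. We prove the same bound, with the same constant, from one pointwise inequality and one telescoping sum, without any of these three tools. A few further lines of algebra make the bound linear in the parameter error and give the exact worst case, which is attained with two states and two actions.

## 1. Introduction

Autonomous agents seldom know the dynamics of their surroundings in advance. In model-based reinforcement learning (RL), an agent estimates these dynamics from experience and acts as if the estimate were correct. The learning algorithm controls the error in the model's parameters, but the agent is judged by its rewards. A performance guarantee has to connect the two.

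### 1.1. Model error in reinforcement learning

Nguyen et al. [1,2] predict the effects of actions by multinomial logistic regression, and transfer the resulting models between tasks. Their guarantee for the resulting policies is Theorem 1 of [1]: planning with inaccurate regression weights loses at most a multiple of the square root of the weight error.

The published proof has four stages. A ten-step calculation bounds the Kullback–Leibler (KL) divergence between the two models. Pinsker's inequality converts the divergence into an $\ell_1$ distance. A simulation lemma, quoted from [3], bounds the change in value of a fixed policy. Finally, a comparison of four value functions bounds the loss.

### 1.2. A new proof of the value bound

Our proof has two components:

- A pointwise estimate. The relative difference $(p-q)/(p+q)$ of two positive numbers is the hyperbolic tangent of half their log-ratio, and the weights control the log-ratio directly.
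- A telescoping sum. It measures the return of every policy against one baseline, the value function that the agent computed while planning.

Both devices have antecedents, which we credit in Section 4. Our contribution is to reduce the theorem to them and to determine its sharp form.

Section 2 fixes the notation and Section 3 states the theorem. Sections 4 and 5 compare our argument with earlier ones and discuss its scope. The complete proof is in Appendix A. The sharp form, which that proof does not need, is in Appendix B.

## 2. Background

A situation calculus Markov decision process (CMDP) [1] has finite sets $S$, $A$ and $E$ of states, actions and effects, a reward function $R:S\times A\to\mathbb R$, and a discount factor $0\le\gamma<1$. A state $s$ is described by the vector $x(s)=(s,f(s))$ of its attributes and features. An action produces a random effect $e$, which determines the next state $s\cdot e$. Different effects may lead to the same state.

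We consider two CMDPs $M_1$ and $M_2$ that differ only in their regression weights. In $M_i$, the effect of action $a$ in state $s$ has the distribution

$$
p_i(e\mid s,a)=\frac{\exp\langle W_e^{(a),M_i},x(s)\rangle}{\sum_{e'\in E}\exp\langle W_{e'}^{(a),M_i},x(s)\rangle}. \tag{1}
$$

The value of a policy $\pi:S\to A$ in $M_i$ is $V_\pi^{M_i}(s)=\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t)$, where $s_0=s$ and $a_t=\pi(s_t)$. Let $V_{\max}$ be the maximum of $|V_\pi^{M_i}(s)|$ over all states, all policies and both models.

A policy is optimal if no way of choosing actions does better from any state. Let $\pi_1$ be optimal in $M_1$, and write $v=V_{\pi_1}^{M_1}$. Taking an action $a$ once and then following $\pi_1$ cannot improve on $\pi_1$, so

$$
R(s,a)+\gamma\sum_{e}p_1(e\mid s,a)\,v(s\cdot e)\le v(s),\qquad\text{with equality for }a=\pi_1(s). \tag{2}
$$

This is Bellman's optimality condition [4].

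## 3. A value bound from shaped rewards

Call the left side of (2) minus the right side the *shaped reward* of action $a$. In $M_1$, no action has a positive shaped reward, and the actions of $\pi_1$ have shaped reward zero. Replacing $p_1$ by $p_2$ changes each shaped reward only slightly. Hence in $M_2$ no policy gains much per step relative to $v$, and $\pi_1$ does not lose much. Summing over time gives the theorem.

**Theorem 1** *(Difference in value function [1]). Let $\pi_1$ and $\pi_2$ be optimal policies of $M_1$ and $M_2$. Put*

$$
\delta=\max_{a\in A,\,e\in E}\big\|W_e^{(a),M_1}-W_e^{(a),M_2}\big\|_1\,\sup_s\|x(s)\|_1,\qquad \epsilon_1=2\sqrt\delta .
$$

*Then*

$$
\max_{s\in S}\big|V_{\pi_1}^{M_2}(s)-V_{\pi_2}^{M_2}(s)\big|\le\frac{2\gamma V_{\max}\,\epsilon_1}{1-\gamma}.
$$

Two conventions need comment. First, the statement in [1] displays $V_{\pi_1}^{M_2}-V_{\pi_2}^{M_2}$, which is never positive, while the proof there bounds the opposite difference. The absolute value covers both.

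Second, [1] describes $V_{\max}$ as the largest value, which agrees with our definition for nonnegative rewards. For signed rewards it must be read as the largest absolute value. Otherwise $R\equiv-1$ and $\gamma,\delta>0$ would make the left side zero and the right side negative.

When $M_2$ is the true model and $M_1$ is an estimate, the theorem shows that the loss vanishes as the weights converge. We prove it in Appendix A. Appendix B shows that $\epsilon_1$ can be replaced by $2\tanh(\delta/2)$, which is at most $\delta$.

## 4. Related work

Earlier results bear on the theorem in two places: the comparison of the distributions (1), and the comparison of policies across models.

### 4.1. Comparing softmax distributions

Cui et al. [5, Lemma E.2] obtain the KL estimate used in [1] more quickly, by symmetrizing the divergence. That route to Theorem 1 still requires Pinsker's inequality.

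Cohen and Fausti [6, Theorem 5.1] prove the sharp bound on total variation in terms of Hilbert's projective metric, by optimizing over the vertices of a ball in that metric. Somasundaram et al. [7] apply it to the softmax function. The one-step estimate in Appendix B is equivalent to this bound. We derive it from cross-ratios, an idea that goes back to the Birkhoff–Hopf theorem [8].

In differential privacy it is well known that likelihood ratios between $\exp(-\varepsilon)$ and $\exp(\varepsilon)$ force total variation to be at most $\tanh(\varepsilon/2)$; see Kairouz et al. [9]. Our estimate (A.1) is a pointwise form of that fact.

### 4.2. Comparing policies across models

The simulation lemma is due to Kearns and Singh [10]. Lobel and Parr [11] give a tight version. They also reproduce the usual proof, which is a recursion in the supremum norm, and the additional argument that bounds the loss of an optimal policy.

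Bounds that test the model error against a single value function go back to Whitt [12]. Ávila Pires and Szepesvári [13] extend such bounds and give examples of tightness. The result closest to the second half of our proof is that of Bozkurt et al. [14, Theorem 2(1)]. They allow unbounded costs, and work through a sequence of lemmas on Bellman operators and their mismatch.

The telescoping sum that we use instead is the potential-based shaping identity of Ng et al. [15], which also underlies the performance difference lemma of Kakade and Langford [16]. Yin et al. [17] use a simulator's value function as the shaping potential when adapting policies to the real world.

## 5. Discussion

Table 1 compares our proof with the original and with the shortest route that we can assemble from later presentations. Appendix A needs no divergence, optimization or contraction argument, and it quotes no auxiliary theorem.

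**Table 1.** Steps needed to prove Theorem 1.

| Step | Nguyen et al. [1] | Assembled from [5,6,11] | Appendix A |
|---|---|---|---|
| Weights to probabilities | Ten-step KL estimate and Pinsker's inequality | Symmetrized KL and Pinsker's inequality, or the Hilbert metric theorem | The single line (A.1) |
| Probabilities to values | Quoted simulation lemma | Simulation lemma, proved by a norm recursion | The telescoping sum (A.2) |
| Values to policy loss | Separate comparison of four value functions | The same comparison | One subtraction |

The proof uses the logistic form only to obtain $|\log(p_1/p_2)|\le2\delta$. It therefore applies to any dynamics satisfying this inequality, whether or not they are logistic. In both theorems, $\delta$ may be replaced by the largest change in any exponent of (1), which can be much smaller. The state space may also be infinite, provided that $R$ and $x$ are bounded and extrema are read as suprema and infima.

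Our results concern planning with given weights. The speed at which the weights are learned is the subject of a separate regret analysis in [1], which we do not revisit.

## 6. Conclusions

The value bound for logistic transition models follows from two observations: a small change in the weights causes a small relative change in each probability, and shaped rewards telescope. The square root in the original bound is only an upper estimate for a hyperbolic tangent. For small weight errors, the worst-case loss is linear in the error.

## Appendix A. Proof of Theorem 1 (difference in value function)

**Proof.** Fix $s$ and $a$, and abbreviate $p_i(e\mid s,a)$ to $p_i(e)$. Changing the model moves each exponent in (1) by at most $\delta$. It therefore multiplies the numerator and the denominator by factors between $\exp(-\delta)$ and $\exp(\delta)$. Thus $p_1(e)/p_2(e)=\exp(2u_e)$ with $|u_e|\le\delta$, and

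$$
\frac{|p_1(e)-p_2(e)|}{p_1(e)+p_2(e)}=\tanh|u_e|\le\min(1,\delta)\le\sqrt\delta . \tag{A.1}
$$

With $v=V_{\pi_1}^{M_1}$, define the shaped rewards

$$
g_i(s,a)=R(s,a)+\gamma\sum_e p_i(e)\,v(s\cdot e)-v(s).
$$

The denominators in (A.1) sum to $2$, so $|g_2-g_1|\le\eta$, where $\eta=\gamma V_{\max}\epsilon_1$. By (2), it follows that $g_2(s,a)\le\eta$ for every $a$, and that $g_2(s,\pi_1(s))\ge-\eta$.

Now run any policy $\pi$ in $M_2$ from $s$. Given $(s_t,a_t)$, the conditional mean of $R(s_t,a_t)+\gamma v(s_{t+1})-v(s_t)$ is $g_2(s_t,a_t)$. Since $v$ is bounded, its terms telescope in the discounted sum, and

$$
V_\pi^{M_2}(s)-v(s)=\mathbb E\sum_{t\ge0}\gamma^t g_2(s_t,a_t). \tag{A.2}
$$

The right side is at most $\eta/(1-\gamma)$ for $\pi=\pi_2$, and at least $-\eta/(1-\gamma)$ for $\pi=\pi_1$. Subtracting gives $V_{\pi_2}^{M_2}(s)-V_{\pi_1}^{M_2}(s)\le2\eta/(1-\gamma)$. This difference is nonnegative because $\pi_2$ is optimal in $M_2$. □

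## Appendix B. Worst-case analysis of the value difference

**Theorem 2** *(Sharp bound). In the setting of Theorem 1, let $v=V_{\pi_1}^{M_1}$ and $\operatorname{sp}(v)=\max v-\min v$. Then*

$$
\max_{s\in S}\big|V_{\pi_1}^{M_2}(s)-V_{\pi_2}^{M_2}(s)\big|
\le\frac{2\gamma\operatorname{sp}(v)}{1-\gamma}\tanh\frac\delta2
\le\frac{2\gamma V_{\max}\,\delta}{1-\gamma}. \tag{B.1}
$$

*For every $0<\gamma<1$ and $\delta>0$, there are CMDPs with two states and two actions, and optimal policies for them, such that $\operatorname{sp}(v)=2$ and the first inequality is an equality. The constant $2$ in the last expression cannot be lowered.*

**Proof sketch.** Comparing two effects at a time cancels the denominators in (1). This gives a smaller $\eta$ in Appendix A. Equality holds when the shaped reward in $M_2$ is always $\eta$ for one action and $-\eta$ for the other. □

**Proof.** *Upper bound.* Fix $s$ and $a$. Put $B=\operatorname{sp}(v)/2$ and $y_e=v(s\cdot e)-(\max v+\min v)/2$, so that $|y_e|\le B$. Define $c$ and $d$ by

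$$
\sum_e p_1(e)y_e=c+d,\qquad \sum_e p_2(e)y_e=c-d .
$$

Then $|d|\le B$ and $g_1(s,a)-g_2(s,a)=2\gamma d$. For all effects $e$ and $e'$,

$$
p_1(e)\,p_2(e')\le\exp(2\delta)\,p_2(e)\,p_1(e'),
$$

because by (1) the two products have the same denominator, and the exponents in their numerators differ by at most $2\delta$. Multiply by $(B+y_e)(B-y_{e'})\ge0$ and sum over $e$ and $e'$. The result is

$$
(B+d)^2-c^2\le\exp(2\delta)\big((B-d)^2-c^2\big).
$$

Since $\exp(2\delta)\ge1$, the inequality remains true when $c^2$ is deleted from both sides. Taking square roots gives $B+d\le\exp(\delta)(B-d)$, that is, $d\le B\tanh(\delta/2)$. Exchanging $p_1$ and $p_2$ gives the same bound for $-d$.

The argument of Appendix A therefore applies with $\eta=\gamma\operatorname{sp}(v)\tanh(\delta/2)$, which proves the first inequality in (B.1). The second follows from $\operatorname{sp}(v)\le2V_{\max}$ and $\tanh(\delta/2)\le\delta/2$.

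*Equality.* Let $S=A=E=\{-1,1\}$, let $s\cdot e$ be the ordinary product, and let $x(s)=(s,0)$. With $\tau=\tanh(\delta/2)$, set

$$
W_e^{(a),M_1}=(ae\delta/2,\;0),\qquad W_e^{(a),M_2}=-W_e^{(a),M_1},\qquad R(s,a)=s-\gamma a\tau .
$$

The weight error defined in Theorem 1 is exactly $\delta$. In $M_1$, the probability of the next state $s'$ is proportional to $\exp(as'\delta/2)$, so the mean of $s'$ is $a\tau$. In $M_2$ the mean is $-a\tau$.

The telescoping identity (A.2) holds for any bounded baseline, and in either model with the corresponding $g_i$. For the baseline $v(s)=s$ we obtain

$$
g_1(s,a)=0,\qquad g_2(s,a)=-2\gamma a\tau .
$$

Every policy thus has value $v$ in $M_1$. In particular, $\pi_1\equiv1$ is optimal there, and its value function has span $2$. In $M_2$ the policy $\pi_2\equiv-1$ is optimal, and

$$
V_{\pi_2}^{M_2}(s)=s+\frac{2\gamma\tau}{1-\gamma},\qquad V_{\pi_1}^{M_2}(s)=s-\frac{2\gamma\tau}{1-\gamma}.
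$$

The loss is $4\gamma\tau/(1-\gamma)$, which equals the middle expression in (B.1).

Finally, $V_{\max}=1+2\gamma\tau/(1-\gamma)$ in this example. The ratio of the loss to the last expression in (B.1) is $2\tau/(\delta V_{\max})$, which tends to $1$ as $\delta\to0$. □
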